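# How Many Mean Fields Does Multi-Agent Best Arm Identification Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study best arm identification in multi-agent bandits with N agents, K actions per agent, and rewards that add up over groups of at most d agents. The optimal sampling allocation is a distribution on K^N global actions. Vannella, Proutiere and Jeong (2023) replace it by a product, or Mean Field (MF), allocation. We ask how much of the resulting loss is recovered by mixing L such allocations. We show that the worst-case loss in characteristic time is at least of order (K^d/L)^{1−1/d}, and at most of order 1 + (K^d log(2L)/L)^{1−1/d}. The upper bound holds on every factor graph and does not depend on N. In particular, O(K^d log K) components are optimal up to a factor depending only on d. This last factor cannot be removed at a cost independent of N. For fixed K, d and small ε, a loss of 1 + ε takes Θ(log N) components, even with two actions and pairwise groups.

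## 1. Introduction

In best arm identification with fixed confidence, the sample complexity is governed by the proportions in which the arms are drawn (Garivier & Kaufmann, 2016). In Multi-Agent Multi-Armed Bandits (MAMABs), an arm is a vector of N local actions. The best proportions then form a joint distribution that may correlate all the agents.

Vannella et al. (2023a) avoid this object by restricting to MF allocations, under which the agents act independently. They leave tighter approximations as a direction for future work. A natural candidate is a *mixture* of L MF allocations: a common label ℓ ∈ [L] is drawn, and the agents act independently given the label. Each agent stores L distributions on its own actions, and log₂ L common bits per round coordinate the network. The case L = 1 is the MF approximation, and a large enough L gives every allocation.

We ask how the loss decreases with L, and whether L must grow with the network. One expects that it must, since the characteristic time is a maximum over all alternatives, and an error anywhere in the graph can determine it. It turns out that L must grow only if a constant-factor loss is unacceptable.

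**Contributions.**

*1) An upper bound independent of the network.* On any factor graph, L components lose at most a factor O_d(1 + (K^d log(2L)/L)^{1−1/d}) (§4).

*2) A nearly matching lower bound.* For all K and L, there are instances on which every mixture of L components loses a factor Ω_d((K^d/L)^{1−1/d}) (§5). This determines the exponents of both K and L.

*3) The cost of near-optimality.* For fixed K, d and small ε, Θ(log N) components are necessary and sufficient for a loss of 1 + ε (§6). The obstruction comes from the Borsuk–Ulam theorem.

## 2. Related Work

The closest work is Vannella et al. (2023a). Their Lemma A.3 bounds the ratio between their MF characteristic time and the optimal one by a quantity that equals √ρ K^d for ρ groups of size d. Their App. H proposes structured factorizations without bounding the loss. Vannella et al. (2023b) study related approximations for regret minimization, and Rizk et al. (2021) use product allocations in graphical bilinear bandits. Optimal algorithms for combinatorial semi-bandits (Jourdan et al., 2021; Tzeng et al., 2023) place no restriction on the allocation.

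A point mass is a product distribution, so sparse allocations are special mixtures. Carathéodory's theorem gives an optimal allocation with at most ρK^d + 1 atoms. The sampling argument of Althöfer (1994) and Lipton & Young (1994) gives a near-optimal mixture whose size is logarithmic in N. This is the best general bound we know of. We remove its dependence on N at the price of a constant factor, and show that the dependence is otherwise necessary.

Mixtures of mean fields were proposed for variational inference by Jaakkola & Jordan (1998). Correlation rounding (Barak et al., 2011; Jain et al., 2019) produces mixtures whose size does not depend on N. It controls an additive error averaged over tuples of variables, whereas we need a multiplicative guarantee for every alternative. For L = 1, the factor K^{d−1} is the one familiar from independent rounding in constraint satisfaction (Trevisan, 1998; Serna et al., 1998).

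Our proofs borrow exponential potentials from derandomized rounding (Young, 1995), plurality counts from list decoding (Rudra & Wootters, 2014), hyperplane rounding (Goemans & Williamson, 1995), and the Borsuk graph (see Matoušek, 2003).

## 3. Problem Setting

**Model.** Each agent i ∈ [N] has K ≥ 2 actions. There are ρ nonempty groups S_e ⊆ [N], each of size at most d, where d ≥ 2. We write deg(i) for the number of groups containing i. For a global action a, let a_e be its restriction to S_e. Playing a reveals, for each e, an independent Gaussian reward with mean θ_e(a_e) and variance 1. The function θ(a) = Σ_e θ_e(a_e) has a unique maximizer a\*, and Δ(a) = θ(a\*) − θ(a).

**Characteristic time.** Let Λ be the set of distributions on global actions. For w ∈ Λ, let w_e and w_i be its group and agent marginals. With 1/0 = ∞, define

$$
H(w,a)=\sum_{e:\,a_e\ne a_e^\star}\left(\frac1{w_e(a_e)}+\frac1{w_e(a_e^\star)}\right),\qquad
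T_\theta(w)=\max_{a\ne a^\star}\frac{H(w,a)}{\Delta(a)^2},\qquad
T^\star_\theta=\inf_{w\in\Lambda}T_\theta(w).
$$

By Theorem 4.1 of Vannella et al. (2023a), every δ-PAC algorithm uses at least 2T\*_θ kl(1−δ, δ) samples in expectation.

**Mixtures of mean fields.** Let Λ^{(L)} consist of the allocations

$$
q(a)=\sum_{\ell=1}^L\pi_\ell\prod_{i=1}^N v_{\ell,i}(a_i),
$$

where π and all v_{ℓ,i} are probability vectors. Set $T^{(L)}_\theta=\inf_{q\in\Lambda^{(L)}}T_\theta(q)$. For L = 1, this is the tightest MF characteristic time of Vannella et al. (2023a, Eq. (36)), which retains the individual gaps.

**Approximation ratio.** Define

$$
R_d(K,L,N)=\sup \frac{T^{(L)}_\theta}{T^\star_\theta},\qquad R_d(K,L)=\sup_N R_d(K,L,N).
$$

The first supremum is over all factor graphs and parameters θ as above with at most N agents. Both ratios are at least 1. Logarithms are natural unless a base is shown. The positive constants c_d and C_d depend only on d and may change between statements.

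## 4. Approximation Upper Bound

**Theorem 4.1.** *For every factor graph, every a\*, every w ∈ Λ and every L ≥ 1, there is q ∈ Λ^{(L)} such that, for all a ≠ a\*,*

$$
H(q,a)\le C_d\left[1+\left(\frac{K^d\log(2L)}{L}\right)^{1-1/d}\right]H(w,a).
$$

*Hence R_d(K,L) is at most the factor multiplying H(w,a).*

The proof is in App. A. Taking L = ⌈K^d log K⌉ gives the following.

**Corollary 4.2.** *Every instance has a mixture q of ⌈K^d log K⌉ MF allocations with T_θ(q) ≤ C_d T\*_θ.*

To see where the exponent comes from, draw sL global actions from w and split them into L lists of length s. In component ℓ, each agent independently follows a random member of list ℓ. This loses a factor s^{d−1} relative to the empirical distribution. Group actions of probability below s^{d−1}/K^d are covered by a uniform component. Each of the others is likely to be drawn once sL · s^{d−1}/K^d is large, which suggests s ≈ K/L^{1/d}.

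In a large network, however, some agents will see many of their group actions missed. Our construction therefore lets an agent accept a draw only when doing so makes enough progress on its own groups. Some group actions are still missed, but each can be charged to an agent that deviates from a\* in it, and no agent is charged for more than a small fraction of its groups.

Independent randomization within components is essential to Corollary 4.2. Take the complete pairwise graph and an allocation with fewer than log_K N atoms. Two agents then act identically on all atoms, so some group action is never sampled and T_θ is infinite.

## 5. Approximation Lower Bound

**Theorem 5.1.** *For all d, K ≥ 2 and L ≥ 1,*

$$
R_d(K,L)\ge c_d\left(\frac{K^d}{L}\right)^{1-1/d}.
$$

The proof is in App. B. It uses many equally good alternatives, chosen so that no product distribution agrees well with more than a few of them.

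Theorems 4.1 and 5.1 determine R_d(K,L) up to a factor O_d((log 2L)^{1−1/d}). For fixed α ∈ [0,d] and K → ∞, they give

$$
R_d\big(K,\lceil K^\alpha\rceil\big)=K^{(d-\alpha)(d-1)/d+o(1)}.
$$

With pairwise groups and L ≤ K², the loss is K/√L up to a factor O(√log(2L)).

## 6. Near-Optimal Mixtures

No number of components independent of N brings the ratio close to 1.

**Theorem 6.1.** *There are absolute constants ε₀, c > 0 such that the following hold for all d, K ≥ 2.*

*(i) If 1 ≤ L ≤ c log N, then R_d(K,L,N) > 1 + ε₀.*

*(ii) If ε ∈ (0,1] and L ≥ 2 + 128 d K^d ε^{−3} log(NK), then R_d(K,L,N) ≤ 1 + ε.*

The proof is in App. C. Part (ii) is the classical sampling argument, included to show that (i) is sharp. For fixed K, d and ε ≤ ε₀, the common label must therefore have log₂ log N + O(1) bits. In contrast, d log₂ K + log₂ log K + O(1) bits give a constant factor on any network.

For (i), we place agents on a sphere and attach a small gadget to each nearly antipodal pair. In any near-optimal allocation, the gadget forces the pair to disagree more often than not. A mixture of L components represents these correlations as inner products in ℝ^L, which is impossible when the sphere has dimension L.

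## 7. Conclusions

Mixing L mean fields reduces the worst-case loss from order K^{d−1} to about (K^d/L)^{1−1/d}, whatever the size of the network. The number of agents matters only for the last constant factor, which costs Θ(log N) components.

Three questions remain open: (i) whether the factor log(2L) in Theorem 4.1 is necessary; (ii) the value of lim_{L→∞} R_d(K,L), which we place in [1 + ε₀, C_d] without an explicit ε₀; and (iii) how to compute good mixtures. Our results concern what mixtures can represent, and our construction takes a good allocation w as input.

## A. Upper Bound Proofs

We first construct the lists (App. A.1) and then turn them into a mixture (App. A.2).

### A.1. Constructing the lists

Fix w and a\*. A *request* is a pair r = (e, a_e) with a_e ≠ a\*_e, and its weight is w_r = w_e(a_e). Its *owners* are the pairs o = (i, a_i) with i ∈ S_e and a_i ≠ a\*_i. Write w_o = w_i(a_i). A request has between 1 and d owners, and each of them satisfies w_o ≥ w_r.

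**Lemma A.1.** *Let s, L ≥ 1 be integers, let m = sL, and let κ ≥ 4d/m. Let 𝓡 be a set of requests of weight at least κ. There exist lists B_{i,ℓ} of at most s actions of agent i, with repetitions allowed, integers n_{r,ℓ} ≥ 0, and an assignment of each r ∈ 𝓡 to one of its owners, with the following properties.*

*(a) If (i,b) owns r, then b occurs at least n_{r,ℓ} times in B_{i,ℓ}.*

*(b) With n_r = Σ_ℓ n_{r,ℓ}, every pair o = (i,b) satisfies*

$$
\sum_{r\text{ assigned to }o}w_r\exp\left(-\frac{\kappa n_r}{w_r}\right)\le \deg(i)\,w_o\exp\left(-\frac{m\kappa}{32d^2}\right).
$$

*Proof.* We build the lists greedily.

**1) Budgets and potentials.** Initially the lists are empty, the counters n_{r,ℓ} are zero, and all requests in 𝓡 are *open*. Each owner o = (i,b) of a request in 𝓡 receives the budget

$$
\beta_o=\left\lceil \frac{mw_o}{4d}\right\rceil\le\frac{mw_o}{2d}.
$$

The inequality holds because mw_o ≥ mκ ≥ 4d. Once b has been added β_o times to the lists of agent i, we close all open requests owned by o and assign them to o. Simultaneous closings are processed in any order.

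An action b will be added to a list of i only when (i,b) owns an open request, so no budget is exceeded. Each agent therefore holds at most m/(2d) entries, and at most L/(2d) of its lists are full.

At any stage, define

$$
\psi_r=w_r\exp\left(-\frac{\kappa n_r}{w_r}\right),\qquad
\Psi_o=\sum_{r\text{ open, owned by }o}\psi_r,\qquad
\tau_o=\frac{\kappa\Psi_o}{8d\,w_o},
$$

with τ_o = 0 if o owns no open request. Increasing n_r by one lowers ψ_r by

$$
g_r=\psi_r\big(1-\exp(-\kappa/w_r)\big)\ge\frac{\kappa\psi_r}{2w_r},
$$

where we used κ/w_r ≤ 1.

**2) A step that benefits every participant.** Suppose that some request is open. For a global action y and a set of agents U, say that (y,U) *serves* an open request (e,a_e) if y_e = a_e and the agents of all its owners belong to U. Set

$$
G(y,U)=\sum_{r\text{ served by }(y,U)}g_r-\sum_{i\in U}\tau_{(i,y_i)}.
$$

Let U_ℓ be the set of agents whose ℓ-th list is not full. Draw y from w and, independently, ℓ uniformly from [L]. By Step 1 and a union bound over owners, (y,U_ℓ) serves an open request r with probability at least w_r/2. Hence

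$$
\mathbb E\,G(y,U_\ell)\ge\frac12\sum_{r\text{ open}}w_rg_r-\sum_ow_o\tau_o
\ge\left(\frac\kappa4-\frac\kappa8\right)\sum_{r\text{ open}}\psi_r>0.
$$

Fix y and ℓ with G(y,U_ℓ) > 0. Among the subsets of U_ℓ that maximize G(y,·), let U be minimal under inclusion. It is nonempty because G(y,∅) = 0. Removing any i ∈ U strictly lowers G, which means that

$$
\sum_{\substack{r\text{ served by }(y,U)\\ r\text{ owned by }(i,y_i)}}g_r>\tau_{(i,y_i)}\ge0. \tag{1}
$$

In particular, (i,y_i) owns an open request.

Add y_i to B_{i,ℓ} for each i ∈ U. Increase n_{r,ℓ} by one for each served request, and then perform any closings that are due. This preserves (a).

**3) Termination.** Each step uses some budget, so the process stops. By Step 2, it stops only when all requests have been closed and assigned.

For o = (i,b), the initial value of Ψ_o is at most deg(i)w_o, and Ψ_o never increases. By (1), each use of the budget of o multiplies Ψ_o by at most 1 − κ/(8dw_o). Requests are assigned to o only after β_o ≥ mw_o/(4d) uses, and their counters do not change afterwards. This proves (b). □

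### A.2. Proof of Theorem 4.1

*Proof.* Let u be the product allocation with marginals u_i(b) = (w_i(b) + 1/K)/2. Put $\bar w_i(b)=\max\{w_i(b),1/K\}$. Then

$$
u_e(a_e)\ge2^{-d}\prod_{i\in S_e}\bar w_i(a_i)\ge2^{-d}K^{1-d}w_e(a_e). \tag{2}
$$

This proves the theorem for one component. After adjusting C_d, it now suffices to prove the bound stated for L using L + 1 components.

**1) Parameters and requests.** Set

$$
s=\left\lceil K\left(\frac{256d^2\log(2L)}{L}\right)^{1/d}\right\rceil,\qquad m=sL,\qquad\kappa=\frac{s^{d-1}}{K^d}.
$$

These choices give

$$
m\kappa\ge256d^2\log(2L),\qquad \kappa\ge\frac1{KL}. \tag{3}
$$

Let 𝓡 consist of the requests r = (e,a_e) such that

$$
w_r>s^{d-1}\prod_{i\in S_e}\bar w_i(a_i).
$$

Any such request has w_r > κ and |S_e| ≥ 2. Let o be one of its owners. In the product, the factor of o is at least w_o, one other factor is at least w_r, and the rest are at least 1/K. Thus w_r > s^{d−1}w_o w_r K^{2−d}, that is, w_o < 1/(K²κ). By (3),

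$$
w_o/\kappa\le L^2. \tag{4}
$$

**2) Deficient requests.** Apply Lemma A.1. Call r ∈ 𝓡 *deficient* if n_r < mw_r/(64d²). A deficient request contributes at least κ exp(−mκ/(64d²)) to the sum in (b). By (3) and (4), the number of deficient requests assigned to an owner o = (i,b) is at most

$$
\deg(i)\frac{w_o}{\kappa}\exp\left(-\frac{m\kappa}{64d^2}\right)
\le\deg(i)\frac{w_o}{\kappa L^4}
\le\frac{\kappa\deg(i)}{w_o}. \tag{5}
$$

**3) The mixture.** In the product allocation q^ℓ, agent i gives probability 1/(2s) to each entry of B_{i,ℓ}. It gives the remaining probability, which is at least 1/2, to a\*_i. Define

$$
q=\frac12u+\frac1{2L}\sum_{\ell=1}^Lq^\ell .
$$

For r = (e,a_e) ∈ 𝓡, property (a) gives $q^\ell_e(a_e)\ge n_{r,\ell}(2s)^{-d}$. If r is not deficient, then

$$
q_e(a_e)\ge\frac{w_e(a_e)}{2^{d+7}d^2s^{d-1}}. \tag{6}
$$

Inequality (6) also holds for requests outside 𝓡, by the first inequality in (2). It holds for a_e = a\*_e because q_e(a\*_e) ≥ 2^{−d−1}. Finally, every group action has q_e(a_e) ≥ 2^{−d−1}K^{−d}.

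**4) Summing over groups.** Fix a ≠ a\* with H(w,a) < ∞. A deficient request of the form (e,a_e) is assigned to some (i,a_i) with a_i ≠ a\*_i. By (5), the total contribution of these requests to H(q,a) is at most

$$
2^{d+1}K^d\kappa\sum_{i:\,a_i\ne a_i^\star}\frac{\deg(i)}{w_i(a_i)}
\le2^{d+1}s^{d-1}\sum_{i:\,a_i\ne a_i^\star}\ \sum_{e:\,i\in S_e}\frac1{w_e(a_e)}
\le2^{d+1}d\,s^{d-1}H(w,a).
$$

All other terms are covered by (6). Hence H(q,a) ≤ 2^{d+8}d²s^{d−1}H(w,a), and the definition of s gives the result. □

## B. Lower Bound Proofs

We begin with a reduction that is also used in App. C.

### B.1. Forbidden group actions

Declare some group actions *forbidden*, and fix the means of the others. A global action is *admissible* if it contains no forbidden group action. Assume that there are at least two admissible actions and that a\* is the unique best one. Let $\bar T(w)$ be the maximum of H(w,a)/Δ(a)² over admissible a ≠ a\*.

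**Lemma B.1.** *If this construction has at most N agents and $\bar T(w)<\infty$, then*

$$
R_d(K,L,N)\ge\inf_{q\in\Lambda^{(L)}}\bar T(q)\big/\bar T(w).
$$

*Proof.* Give each forbidden group action the mean −M. For large M, the unique best action is a\*, and $T_\theta(q)\ge\bar T(q)$ for all q.

Let w′ mix w with the uniform allocation, giving the latter weight η ∈ (0,1). Every H(w′,a) is finite, and the gaps of inadmissible actions tend to infinity with M. Therefore $T^\star_\theta\le\bar T(w)/(1-\eta)$ for large M. Let η → 0. □

### B.2. Proof of Theorem 5.1

*Proof.* Put k = K − 1 and λ = 2L. If k^d < λ, then K^d/L < 2^{d+1}, and the claim follows from R_d(K,L) ≥ 1. Otherwise, set

$$
D=\lceil\lambda^{1-1/d}\rceil,\qquad m=kD,\qquad s=m/\lambda .
$$

The real number s satisfies

$$
1\le k\lambda^{-1/d}\le s\le2k\lambda^{-1/d}. \tag{7}
$$

**1) The instance.** Let 𝓕 be the set of maps f : [m] → [k] that take each value exactly D times. The agents form d disjoint copies of 𝓕. There is one group for each choice of one agent from every copy.

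The actions are 0, 1, …, k, and a\* is the zero vector. For j ∈ [m], let y^j be the global action in which each copy of f plays f(j). Set θ_e(a\*_e) = 1/ρ and θ_e(y^j_e) = 0, and forbid all other group actions.

The factor graph is connected, so an admissible a ≠ a\* has no zero coordinate, and Δ(a) = 1. Let w give weight 1/(m+1) to each of a\*, y¹, …, y^m. Then

$$
\bar T(w)\le2\rho(m+1)\le4\rho m. \tag{8}
$$

**2) Removing heavy actions.** Fix q ∈ Λ^{(L)}, with weights π_ℓ and marginals v_{ℓ,i}. Put Γ = 4dL. Call b ∈ [k] *heavy* for agent i if v_{ℓ,i}(b) > Γ/k for some ℓ. Each agent has at most k/(4d) heavy actions.

Call (e,j) *light* if y^j_i is not heavy for any i ∈ S_e. Each f takes all its values equally often, so at least three quarters of the pairs (e,j) are light.

Let ṽ_{ℓ,i} be v_{ℓ,i} with its values on the heavy actions of i set to zero. Define

$$
\gamma_{\ell,j}=\frac1N\sum_i\tilde v_{\ell,i}(y_i^j).
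$$

An average over groups factorizes over the d copies of 𝓕. The AM–GM inequality therefore gives

$$
\frac1\rho\sum_{e:\,(e,j)\text{ light}}q_e(y^j_e)\le\sum_\ell\pi_\ell\,\gamma_{\ell,j}^d. \tag{9}
$$

**3) One component agrees with few alternatives.** Fix ℓ, and let γ_{(1)} ≥ … ≥ γ_{(m)} be the values γ_{ℓ,j} in decreasing order. We claim that, for all n ∈ [m] and all integers p ≥ 1,

$$
\gamma_{(n)}\le\frac pn+\frac{\Gamma^{1/p}}k. \tag{10}
$$

Let J index the n largest values, and let X_{i,b} = |{j ∈ J : y^j_i = b}|. Write (X)_p = X(X−1)⋯(X−p+1). A uniform f ∈ 𝓕 sends p given distinct indices to b with probability at most k^{−p}. Hence the average of (X_{i,b})_p over agents is at most (n/k)^p.

Every integer X ≥ 0 satisfies X ≤ p + (X)_p^{1/p}. The weights ṽ_{ℓ,i}(b)/N have total at most 1, and ṽ_{ℓ,i}(b) ≤ Γ/k for b ∈ [k]. By Hölder's inequality,

$$
n\gamma_{(n)}\le\frac1N\sum_{i}\sum_{b\in[k]}\tilde v_{\ell,i}(b)X_{i,b}
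\le p+\left(\frac1N\sum_i\sum_{b\in[k]}\frac\Gamma k\,(X_{i,b})_p\right)^{1/p}
\le p+\Gamma^{1/p}\frac nk .
$$

This proves (10).

**4) Summing the tail.** For s < n ≤ m, apply (10) with p_n = ⌈4d²(n/s)^{1/4}⌉, which is at most 5d²(n/s)^{1/4}. Since d ≥ 2 and s ≥ 1,

$$
\sum_{s<n\le m}\left(\frac{p_n}n\right)^d\le(5d^2)^ds^{-d}\sum_{n>s}(n/s)^{-3/2}\le3(5d^2)^ds^{1-d}.
$$

Next, Γ = 2dλ ≤ λ^{2d}, so $\Gamma^{d/p_n}\le\lambda^{(s/n)^{1/4}/2}$. For s < n ≤ s√λ, this is at most √λ, and these terms add up to at most sλ = m. For larger n, it is at most exp(λ^{−1/8}(log λ)/2) < 5. By (7),

$$
k^{-d}\sum_{s<n\le m}\Gamma^{d/p_n}\le\frac{6s\lambda}{k^d}\le6\cdot2^ds^{1-d}.
$$

Combining the two estimates gives

$$
\sum_{s<n\le m}\gamma_{(n)}^d\le C_ds^{1-d}. \tag{11}
$$

**5) A poorly sampled alternative.** For each ℓ, discard the ⌊s⌋ indices j with the largest γ_{ℓ,j}. This discards at most Ls = m/2 indices. At least ρm/4 light pairs (e,j) therefore have an index that was not discarded.

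By (9) and (11), the sum of q_e(y^j_e) over these pairs is at most ρC_d s^{1−d}. The Cauchy–Schwarz inequality gives

$$
\bar T(q)\ge\frac1m\sum_{j,e}\frac1{q_e(y_e^j)}\ge\frac1m\cdot\frac{(\rho m/4)^2}{\rho C_ds^{1-d}}=\frac{\rho m\,s^{d-1}}{16C_d}.
$$

By (8) and Lemma B.1, R_d(K,L) ≥ s^{d−1}/(64C_d). Since s ≥ (K/2)(2L)^{−1/d}, the theorem follows. □

## C. Proofs for Near-Optimal Mixtures

We analyze the gadget in App. C.1 and prove the two parts of Theorem 6.1 in App. C.2 and App. C.3.

### C.1. A gadget that forces disagreement

The gadget is a graph with two *terminals* x, y and four *observers* z₁, …, z₄. The observers form a clique. In addition, z₁ and z₂ are adjacent to x, while z₃ and z₄ are adjacent to y. For random bits X_i on these six vertices, put

$$
h(i,j)=\frac1{\mathbb P(X_i=1,X_j=0)}+\frac1{\mathbb P(X_i=0,X_j=0)}.
$$

**Lemma C.1.** *There is an absolute constant ε₁ ∈ (0,1] with the following property. Suppose that each terminal t and each observer z satisfy*

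$$
\frac1{\mathbb P(X_t=0)}+\frac1{\mathbb P(X_t=1)}\le4(1+\varepsilon_1),\qquad
\sum_{j\sim z}h(z,j)\le26(1+\varepsilon_1).
$$

*Then ℙ(X_x = X_y) < 1/2.*

*Proof.* The laws of six bits form a compact set, and the left-hand sides are continuous with values in [0,∞]. It therefore suffices to show that the hypotheses with ε₁ = 0 force X_x ≠ X_y almost surely.

In that case both terminal bits are uniform. If t is the terminal adjacent to z, then h(z,t) ≥ 8. Equality requires ℙ(X_z = 1, X_t = 0) = 1/4.

For two observers z, z′, let μ be the law of (X_z, X_{z′}). The tangents to p ↦ 1/p at 1/4 and 1/2 give

$$
h(z,z')+h(z',z)\ge24-16(\mu_{10}+\mu_{01})-8\mu_{00}.
$$

Equality requires μ₁₀ = μ₀₁ = 1/4 and μ₀₀ = 1/2, hence μ₁₁ = 0. Let Z be the number of observer bits equal to 1. Summing over the six pairs, we get

$$
\sum_{z\ne z'}h(z,z')\ge144-\mathbb E\left[16Z(4-Z)+8\binom{4-Z}2\right]\ge72,
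$$

because the bracket equals 48, 72, 72, 48, 0 for Z = 0, …, 4.

The sums for the four observers thus total at least 32 + 72 = 4 · 26, so equality holds throughout. Consequently, the four events "z has bit 1 and its terminal has bit 0" each have probability 1/4, and they are almost surely disjoint. Up to null sets, {X_x = 0} is the union of the first two and {X_y = 0} is the union of the last two. Hence X_x ≠ X_y almost surely. □

### C.2. Proof of Theorem 6.1(i)

We use the Borsuk–Ulam theorem in the following form. If 𝕊^L is the unit sphere of ℝ^{L+1} and F : 𝕊^L → ℝ^L is continuous, then F(p) = F(−p) for some p.

*Proof.* Set η = ε₁/8.

**1) The instance.** Let V be a maximal subset of 𝕊^L whose points are at Euclidean distance at least η from each other. Every point of the sphere is at distance less than η from V, and a volume comparison gives |V| ≤ (3/η)^{L+1}.

The elements of V are terminal agents. Call x, y ∈ V *linked* if ‖x + y‖ ≤ 2η. Attach a gadget with four new observers to each linked pair. Add B = ⌈2|V|/η⌉ *frozen* agents, each adjacent to every terminal. The groups are the edges of this graph. There are at most exp(CL) agents, for an absolute constant C.

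Label the actions 0, …, K−1. Forbid the group action (1,1), every group action containing an action outside {0,1}, and every group action in which a frozen agent does not play 0. Let each non-frozen agent i pay g_i for playing 1, where g_i² = 4B for terminals and g_i² = 26 for observers. This payment is subtracted from the mean of one group containing i, and the means are otherwise zero. Then a\* is the zero vector.

For a non-frozen agent i, let H_i(w) be the value of H(w,a) when only i plays 1. An admissible alternative is the indicator of a nonempty independent set U of non-frozen agents. It has H(w,a) = Σ_{i∈U} H_i(w) and Δ(a)² ≥ Σ_{i∈U} g_i², with equality for singletons. Hence

$$
\bar T(w)=\max_iH_i(w)/g_i^2. \tag{12}
$$

**2) A good allocation.** Draw a standard Gaussian vector ξ ∈ ℝ^{L+1}. Terminal x plays 1 if ⟨ξ,x⟩ > 0, and 0 otherwise. Frozen agents play 0. If the terminals of a gadget agree, its observers all play 0. Otherwise, one of the two observers adjacent to the terminal playing 0 is chosen uniformly to play 1, and the other three play 0. Let w be the resulting allocation.

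Linked terminals x, y agree with probability β = ∠(x,−y)/π ≤ η. For an observer z, its terminal t, and another observer z′ of the same gadget, we have

$$
w(a_z=1,a_t=0)=w(a_z=1,a_{z'}=0)=\frac{1-\beta}4,
$$

$$
w(a_z=0,a_t=0)\ge\frac14,\qquad w(a_z=0,a_{z'}=0)\ge\frac12,\qquad w(a_z=0,a_t=1)=\frac12 .
$$

Thus H_z(w) ≤ 26/(1−η). A terminal t is adjacent to at most 2|V| observers, so H_t(w) ≤ 4B + 12|V|. By (12), $\bar T(w)\le1+2\eta$.

**3) No good mixture.** Suppose that q ∈ Λ^{(L)} has $\bar T(q)\le1+\varepsilon_1$. Draw a from q and put X_i = 1{a_i ≠ 0}. Passing from actions to these bits can only increase the probabilities appearing in H_i(q). By (12), every gadget satisfies the hypotheses of Lemma C.1. For the terminals, this follows by keeping only their B edges to frozen agents.

For x ∈ V, define $u_x=\big(\sqrt{\pi_\ell}\,(1-2v_{\ell,x}(0))\big)_{\ell\in[L]}\in\mathbb R^L$. The agents are independent given ℓ, so every linked pair satisfies

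$$
\langle u_x,u_y\rangle=2\,\mathbb P(X_x=X_y)-1<0.
$$

Consider the continuous map

$$
F(p)=\sum_{x\in V}\max\{0,\eta-\|p-x\|\}\,u_x .
$$

At every p, some coefficient is positive. If x has a positive coefficient at p and y has one at −p, then x and y are linked. Hence ⟨F(p), F(−p)⟩ < 0 for all p, contradicting the Borsuk–Ulam theorem.

By Lemma B.1, whenever N ≥ exp(CL),

$$
R_d(K,L,N)\ge\frac{1+\varepsilon_1}{1+\varepsilon_1/4}>1+\frac{\varepsilon_1}2.
$$

Take ε₀ = ε₁/2 and c = 1/C. □

### C.3. Proof of Theorem 6.1(ii)

*Proof.* Fix w ∈ Λ and put η = ε/4. Let ŵ be the empirical distribution of n = ⌊2dK^d η^{−3} log(NK)⌋ + 1 independent draws from w. If w_e(a_e) ≥ ηK^{−d}, Chernoff's bound gives

$$
\mathbb P\big(\hat w_e(a_e)<(1-\eta)w_e(a_e)\big)\le\exp\left(-\frac{n\eta^3}{2K^d}\right)<(NK)^{-d}.
$$

There are at most (NK)^d assignments to nonempty sets of at most d agents. Some outcome therefore avoids all these events.

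For that outcome, let q give weight 1 − η to ŵ and weight η to the uniform allocation. It has at most n + 1 ≤ L product components. Every group action satisfies q_e(a_e) ≥ (1−η)²w_e(a_e), since the uniform component covers those of probability below ηK^{−d}. As (1−η)^{−2} ≤ 1 + ε, we obtain T_θ(q) ≤ (1+ε)T_θ(w). Taking the infimum over w completes the proof. □
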